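\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}

\title{The Large-Alphabet Capacity of Private Information Retrieval with Private Cache Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $K$ messages from $N$ replicated databases, any $T<N$ of which may collude, by a user who has cached uncoded fractions $r_1\geq\dots\geq r_K$ of the messages, with $r_K<1$. Wei and Ulukus solved this problem for $T=1$ when the cached parts are prefixes, so that the only secret about the cache is which message has which fraction. We allow arbitrary cached positions and require that they remain private too. When message symbols may be long packets, we prove that the optimal normalized download cost is
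$\frac{1-r_K}{1-\rho}\big[1-\prod_{k=1}^K\big(1-(1-\rho)\frac{1-r_k}{1-r_K}\big)\big]$, where $\rho=T/N$.
The lower bound holds over every alphabet, and it is tight over every alphabet if $T=1$ and $r_K=0$. The same method shows that the formula of ZivariFard and Chou for PIR with private noisy side information is incorrect already for three messages. We give the correct cost for erasure channels when $T=1$ and some message is unobserved. Finally, if a fixed positive number of messages are unobserved and a growing number are observed through one memoryless channel, we determine the limiting cost. It depends on the channel through its G\'acs--K\"orner common information alone.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR) with private side information (PSI), a user downloads a message from replicated databases with the help of a cache, and must reveal neither its demand nor what it has cached. If whole messages are cached, then a list of identities describes the cache. Under a storage constraint the user keeps only parts of messages, and the description acquires a second component: the positions of the stored symbols. These positions may record which scenes of a video were watched or which records of a table were read. We ask what it costs to keep them private.

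As an example, take $N=2$ databases and $K=100$ messages. The user holds $90\%$ of each of $99$ messages and nothing of the remaining one. Without a cache, it would download about $2$ symbols per desired symbol. If the cached parts are the first $90\%$ of the messages, the scheme of Wei and Ulukus \cite{WU} lowers this to about $1.1$, while hiding which message is uncached. Suppose now that each cached part is an arbitrary secret subset of the same size. Is $1.1$ still possible?

There is reason to expect so, since parity symbols of an MDS code fill in missing symbols wherever they are. However, a PIR answer mixes several undesired messages, and the user can cancel a mixture only where the cached parts of those messages line up. We show that this second effect cannot be coded away. In the example, the optimal cost is $2-0.95^{99}\approx1.994$, and the cache is nearly worthless.

\textit{Related Work:} PIR was introduced in \cite{Chor}. Sun and Jafar found the optimal normalized download cost $1+\rho+\dots+\rho^{K-1}$, with $\rho=1/N$ for non-colluding databases \cite{SJ} and $\rho=T/N$ for $T$-colluding databases \cite{SJT}. Tandon \cite{Tandon} treated caches that are known to the databases. Kadhe et al.\ \cite{Kadhe} introduced PSI consisting of $M$ whole messages, and Chen, Wang and Jafar \cite{CWJ} proved that its effect is to replace $K$ by $K-M$. Randomly placed cached symbols appear in \cite{WBU}, where the positions are initially unknown to the databases but need not be protected. Privacy of cache contents against other users has been studied in coded caching \cite{Gholami}.

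Two papers are closest to ours. Wei and Ulukus \cite{WU} let the user cache prefixes of relative lengths $r_1\geq\dots\geq r_K$, and obtained the cost $\sum_k(1-r_k)/N^{K-k}$. They chose prefixes to avoid the overhead of storing indices. ZivariFard and Chou \cite{ZC} let the user observe each message through a memoryless channel, with the assignment of channels to messages kept private. They noted that erasures at random positions might cost more than prefixes, and concluded that they do not \cite[Theorem~1, Examples~4 and~8]{ZC}. We show that this conclusion is incorrect. The result of \cite{WU} is not affected.

\textit{In this paper,} we determine the optimal cost with private positions for all $K$, all $T<N$ and all caching fractions, provided that the symbol alphabet may be chosen large. For $T=1$ with at least one uncached message, the same cost is optimal over every fixed alphabet. The converse combines the usual PIR induction with a concavity property in the number of missing symbols. The scheme compresses each message along its own axis of a $K$-dimensional array. We then apply the converse method to the model of \cite{ZC} with at least one unobserved message. There we obtain the exact cost for erasure channels when $T=1$, and the many-message limit for an arbitrary common channel and every $T<N$.

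\section{System Model}\label{sec:model}

There are $N$ databases, of which any $T$ may collude, where $1\leq T<N$. We write
\begin{align}
\rho=\frac TN,\qquad \Psi(j)=1+\rho+\dots+\rho^{j-1}.
\end{align}
Every database holds $W=(W_1,\dots,W_K)$, where $W_k=(W_{k,1},\dots,W_{k,L})$. The $KL$ symbols are independent and uniform on a finite alphabet $\cX$. Entropies are in base $|\cX|$, so $H(W_k)=L$.

The \emph{caching profile} is a public vector $r$ of rational numbers with $1\geq r_1\geq\dots\geq r_K\geq0$ and $r_K<1$. The storage is $S=\sum_kr_k$, and $M$ is the number of nonzero entries. We take $L$ such that all $Lr_k$ are integers. A \emph{pattern} is a tuple $\HH=(\HH_1,\dots,\HH_K)$ of subsets of $[L]=\{1,\dots,L\}$, and $W_\HH=(W_{k,\ell}:k\in[K],\ \ell\in\HH_k)$. The pattern is \emph{admissible} if $(|\HH_1|,\dots,|\HH_K|)$ is a permutation of $(Lr_1,\dots,Lr_K)$. The user knows $W_\HH$ for an admissible $\HH$ and wants a message $W_\theta$ with $\HH_\theta\neq[L]$. We call $s=(\theta,\HH)$ the user's \emph{state}.

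In state $s$ the user draws queries $Q^{[s]}_{1:N}$, independently of $W$. Database $n$ returns $A_n^{[s]}$, a fixed function of its query and $W$. The user estimates $W_\theta$ from its state, its side information, the queries and the answers. We write $P_e$ for the largest error probability over all states. The privacy constraint is
\begin{align}\label{privacy}
(Q_\cT^{[s]},A_\cT^{[s]},W)\sim(Q_\cT^{[s']},A_\cT^{[s']},W)
\end{align}
for all states $s,s'$ and all $\cT\subset[N]$ with $|\cT|=T$, where $\sim$ denotes equality in distribution. Taking $T=1$ and allowing only prefixes $\HH_k$ gives the model of \cite{WU}.

The download is $D=\sum_nH(A_n^{[s]}|Q_n^{[s]})$, which does not depend on $s$ by \eqref{privacy}. It is at most $\sum_nH(A^{[s]}_n)$, the measure used in \cite{WU}, and at most the expected answer length, the measure used in \cite{ZC}. Our schemes have answers of fixed length, and we count that length. Our results therefore hold under all three measures.

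Let $D^*$ be the infimum of $\limsup D/L$ over sequences of schemes with $L\to\infty$ and $P_e\to0$, where each scheme may choose its alphabet. Thus a symbol may be a long packet, which is either cached or missing as a whole. Let $D^*_\cX\geq D^*$ be the same infimum with the alphabet fixed to $\cX$. The capacity is the reciprocal of the optimal cost.

We also consider the \emph{noisy model} of \cite[Definitions~1 and~2]{ZC}. Here $\cX$ is fixed, and $P_1,\dots,P_K$ are public memoryless channels with input alphabet $\cX$ and finite output alphabets. We always assume that $P_{M+1},\dots,P_K$ have constant output for some $M<K$, and we call the corresponding messages \emph{unobserved}. A state consists of a one-to-one assignment of the channels to the messages, together with a demand $\theta$ whose channel is not noiseless. The side information is the tuple $\mathbf Y$ of all channel outputs. The queries may depend on the state, on $\mathbf Y$ and on private randomness, and they take values in sets of size $2^{o(L)}$. Privacy is again \eqref{privacy}. We let the decoder use the queries, which is immaterial since the databases could echo them at cost $o(L)$. The optimal normalized cost is denoted by $D^*_{\rm noisy}$.

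\section{Main Results and Discussions}

For a profile $r$, define
\begin{align}\label{F}
\lambda_k=1-(1-\rho)\frac{1-r_k}{1-r_K},\qquad
F(r)=\frac{1-r_K}{1-\rho}\Big(1-\prod_{k=1}^K\lambda_k\Big)=\sum_{k=1}^K(1-r_k)\prod_{j>k}\lambda_j.
\end{align}
The two expressions agree because $1-\prod_k\lambda_k=\sum_k(1-\lambda_k)\prod_{j>k}\lambda_j$.

\begin{theorem}\label{thm1}
For PIR with private cache positions and $1\leq T<N$, the optimal normalized download cost with a free choice of alphabet is
\begin{align}
D^*=F(r).
\end{align}
For every $L$ with all $Lr_k$ integers, a zero-error linear scheme over a suitable alphabet attains this cost. If $T=1$ and $M<K$, then for every fixed alphabet $\cX$,
\begin{align}\label{T1}
D^*_\cX=F(r)=\frac N{N-1}\Big(1-\prod_{k=1}^K\frac{1+(N-1)r_k}{N}\Big).
\end{align}
\end{theorem}

The lower bounds of all three theorems in this section are proved in Section~\ref{sec:conv}, and the upper bounds in Section~\ref{sec:ach}.

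\begin{remark}
If every $r_k$ is $0$ or $1$, there are no positions to hide, and $F(r)=\Psi(K-M)$ as in \cite{CWJ}. If $r_k=S/K$ for all $k$, then $F(r)=(1-S/K)\Psi(K)$, which for $T=1$ is the cost with a public cache \cite{Tandon}.
\end{remark}

We compare $F(r)$ with
\begin{align}\label{pre}
F_{\rm pre}(r)=\sum_{k=1}^K(1-r_k)\rho^{K-k},
\end{align}
which for $T=1$ is the optimal cost with prefixes \cite[Theorem~1]{WU}.

\begin{corollary}\label{cor1}
We have $F(r)\geq F_{\rm pre}(r)$, with equality if and only if $r_K<r_k<1$ holds for at most one index $k$.
\end{corollary}

\begin{Proof}
We have $\lambda_j\geq\rho$, with equality if and only if $r_j=r_K$. Comparing \eqref{F} and \eqref{pre} term by term, the inequality is strict exactly when there are $k<j$ with $r_k<1$ and $r_j>r_K$. Since $r_k\geq r_j$, this says that both ratios lie in $(r_K,1)$.
\end{Proof}

\begin{remark}
Both costs equal $(1-r_K)\EE\,\Psi(|J|)$ for a random set $J\subseteq[K]$ that contains each $k$ with probability $(1-r_k)/(1-r_K)$. For $F_{\rm pre}$ the events $\{k\in J\}$ are nested, and for $F$ they are independent. Position privacy thus replaces the Lov\'asz extension of the set function $\Psi(|J|)$ by its multilinear extension.
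\end{remark}

\begin{remark}
The penalty arises only when identities and positions are both secret. Suppose it is public that $W_k$ has $e_k=L(1-r_k)$ missing symbols. Replace $W_k$ by $e_k$ MDS parity symbols, and cut these strings into layers at $0=e_0\leq e_1\leq\dots\leq e_K$. Layer $j$ is present in $K-j+1$ messages. Applying \cite{SJT} to every layer, with a dummy demand where necessary, hides the positions and costs $\sum_j(e_j-e_{j-1})\Psi(K-j+1)=LF_{\rm pre}(r)$.
\end{remark}

\begin{corollary}\label{cor2}
Fix the storage $S$, with $0<S<K$. For each $M$ with $S\leq M<K$, the uniform profile $r_1=\dots=r_M=S/M$ minimizes $D^*$. Its saving over having no cache is
\begin{align}\label{saving}
\Psi(K)-D^*=\frac{\rho^K}{1-\rho}\left[\Big(1+\frac{(1-\rho)S}{\rho M}\Big)^M-1\right]\leq\frac{\rho^K}{1-\rho}\,e^{(1-\rho)S/\rho}.
\end{align}
Over all profiles, $D^*$ is minimized by the uniform profile with $M=K$, whose saving is $\frac SK\Psi(K)$.
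\end{corollary}

\begin{Proof}
For $M<K$ we have $\lambda_k=\rho+(1-\rho)r_k$. The AM--GM inequality shows that $\prod_{k\leq M}\lambda_k$ is largest for the uniform profile, and substitution gives \eqref{saving}. For any profile, both $1-r_k$ and $\rho^{K-k}$ are nondecreasing in $k$. Corollary~\ref{cor1} and Chebyshev's sum inequality give $F(r)\geq F_{\rm pre}(r)\geq(1-S/K)\Psi(K)$, with equality when all $r_k=S/K$.
\end{Proof}

The recommendation of \cite{WU} to spread the cache evenly therefore survives, but reaching every message becomes essential. For fixed $S$, prefixes spread over $K-1$ messages save $\Theta(1/K)$. With private positions, a single uncached message makes the saving exponentially small in $K$.

We next turn to the noisy model.

\begin{theorem}\label{thm2}
Let $1\leq T<N$, and let $P_k$ be the erasure channel with erasure probability $1-r_k$, where $r_1\geq\dots\geq r_K=0$. Then $D^*_{\rm noisy}\geq F(r)$ over every alphabet, with equality if $T=1$.
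\end{theorem}

\begin{remark}
For these channels, \cite[Theorem~1 and Corollary~1]{ZC} assert that the cost is $F_{\rm pre}(r)$. By Corollary~\ref{cor1}, this fails whenever at least two of the $r_k$ lie in $(0,1)$. For $N=2$, $T=1$ and $r=(\frac12,\frac12,0)$, the asserted cost is $\frac{22}{16}$ and the true cost is $\frac{23}{16}$. The scheme outlined in \cite{ZC} retrieves nested bin indices level by level, and treats all messages of earlier levels as known at the next level. For $T<N$, however, a retrieval is only guaranteed to deliver the bin index of the requested message. We do not dispute the lower bound of \cite{ZC}, or its case $T=N$.
\end{remark}

For a channel with uniform input $X$ and output $Y$, form the bipartite graph that joins $x$ to $y$ when $\Pr(X=x,Y=y)>0$. Let $C$ be the connected component containing $X$ and $Y$. The G\'acs--K\"orner common information \cite{GK} is $\gamma=H(C)$, and it satisfies $\gamma\leq I(X;Y)$.

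\begin{theorem}\label{thm3}
Let $1\leq T<N$. Suppose that $d=K-M\geq1$ messages are unobserved and that $P_1=\dots=P_M=P$, where $P$ has common information $\gamma$. There is a $\mu\in[\rho,1)$, depending only on $P$ and $\rho$, such that
\begin{align}\label{GKbounds}
\Psi(d)+(1-\gamma)\rho^d\,\frac{1-\mu^M}{1-\rho}\leq D^*_{\rm noisy}\leq\Psi(d)+(1-\gamma)\rho^d\,\frac{1-\rho^M}{1-\rho}.
\end{align}
In particular, for fixed $d$,
\begin{align}
\lim_{M\to\infty}D^*_{\rm noisy}=\frac{1-\gamma\rho^d}{1-\rho}.
\end{align}
\end{theorem}

\begin{remark}
The formula of \cite{ZC} is the upper bound in \eqref{GKbounds} with $I(X;Y)$ in place of $\gamma$. It therefore fails for all large $M$ whenever $\gamma<I(X;Y)$. A binary symmetric channel with any crossover probability in $(0,\frac12)$ has $\gamma=0$, so its outputs are of no help in this limit. In contrast, a prefix of fixed length is a function of the message, so all of it is common information.
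\end{remark}

\section{Converse Proof}\label{sec:conv}

We omit the state from the notation, and write $Q=Q_{1:N}$ and $A=A_{1:N}$. A \emph{view} is a random variable $V$ that is produced from $W$ by a fixed channel and is conditionally independent of $Q$ given $W$. Let $\EE_\cT$ denote the average over all $T$-subsets of $[N]$, and define
\begin{align}
h(V)=\EE_\cT\,H(A_\cT|Q_\cT,V).
\end{align}
By \eqref{privacy}, $h(V)$ is the same in every state, so we may bound it in whichever state is convenient. Each database lies in a fraction $\rho$ of the sets $\cT$, and hence
\begin{align}\label{Dh}
\rho D\geq h(V).
\end{align}

The first lemma is the induction step of \cite{SJ,SJT,CWJ,WU}, stated for an arbitrary view.

\begin{lemma}[Induction lemma]\label{lem1}
Let $V$ be a view. Suppose that, in some state, $I(W;Q)\leq\epsilon$ and $H(W_k|Q,A,V)\leq\epsilon$. Then
\begin{align}
h(V)\geq\rho\big(H(W_k|V)+h(V,W_k)\big)-3\epsilon.
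\end{align}
\end{lemma}

\begin{Proof}
We work in that state. Conditioning on all queries and applying Han's inequality \cite{Han} gives
\begin{align}
h(V)&\geq\EE_\cT\,H(A_\cT|Q,V)\geq\rho H(A|Q,V)\notag\\
&=\rho\big(H(W_k|Q,V)-H(W_k|Q,A,V)+H(A|Q,V,W_k)\big).\label{l1}
\end{align}
Since $V$ is a view, $I(W,V;Q)=I(W;Q)\leq\epsilon$. Thus $H(W_k|Q,V)\geq H(W_k|V)-\epsilon$. Since $A_\cT$ is a function of $(Q_\cT,W)$, for every $\cT$ we also have
\begin{align}
H(A|Q,V,W_k)&\geq H(A_\cT|Q_\cT,V,W_k)-I(W;Q|Q_\cT,V,W_k)\notag\\
&\geq H(A_\cT|Q_\cT,V,W_k)-\epsilon.
\end{align}
Averaging over $\cT$ and substituting into \eqref{l1} completes the proof.
\end{Proof}

\subsection{Private Positions}

For $v\in\{0,\dots,L\}^K$, let $f(v)$ be the average of $h(W_\GG)$ over all patterns $\GG$ with $|\GG_k|=L-v_k$ for every $k$. These patterns need not be admissible. The following property of $f$ is an inequality of Han's type.

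\begin{lemma}[Concavity lemma]\label{lem2}
The function $f$ is concave in each coordinate.
\end{lemma}

\begin{Proof}
Fix $k$, $\cT$ and the sets $\GG_j$ for $j\neq k$. Let $V'$ consist of the symbols that these sets reveal, and put $U=(Q_\cT,A_\cT,V')$. Let $\pi$ be a uniformly random permutation of $[L]$, and write $X_i=W_{k,\pi(i)}$. Define
\begin{align}
\varphi(i)=\EE_\pi\,H(A_\cT|Q_\cT,V',X_{i+1:L}),\qquad 0\leq i\leq L,
\end{align}
where the entropy is evaluated for each fixed $\pi$. The symbol $X_i$ is independent of $(Q_\cT,V',X_{i+1:L})$, so
\begin{align}
\varphi(i)-\varphi(i-1)=\EE_\pi\,I(A_\cT;X_i|Q_\cT,V',X_{i+1:L})=1-\EE_\pi\,H(X_i|U,X_{i+1:L}).
\end{align}
Exchanging $\pi(i)$ and $\pi(i+1)$ preserves the distribution of $\pi$. Therefore
\begin{align}
\EE_\pi\,H(X_{i+1}|U,X_{i+2:L})=\EE_\pi\,H(X_i|U,X_{i+2:L})\geq\EE_\pi\,H(X_i|U,X_{i+1:L}),
\end{align}
and the increments of $\varphi$ are nonincreasing. As a function of $v_k$, $f$ is an average of such functions $\varphi$.
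\end{Proof}

Put $e_k=L(1-r_k)$ and $B=e_K$, so that $e_1\leq\dots\leq e_K=B$ and $B>0$. Define
\begin{align}
g_k=f(e_1,\dots,e_{k-1},e_k,0,\dots,0),\qquad g_k^+=f(e_1,\dots,e_{k-1},B,0,\dots,0),
\end{align}
and note that $g_0=f(0,\dots,0)=0$. Applying Lemma~\ref{lem1} directly to $g_k$ would yield $F_{\rm pre}$. We apply it instead to $g_k^+$, which is possible because the databases must allow for $W_k$ being the least cached message.

Let $\GG$ be any pattern in the average that defines $g_k^+$. Deleting $e_k,\dots,e_{K-1}$ positions from $\GG_{k+1},\dots,\GG_K$, respectively, gives an admissible pattern $\HH$. In state $(k,\HH)$, Fano's inequality gives
\begin{align}
H(W_k|Q,A,W_\GG)\leq H(W_k|Q,A,W_\HH)\leq\epsilon,
\end{align}
where $\epsilon=1+LP_e$ in general, and $\epsilon=0$ for a zero-error scheme. Also, $I(W;Q)=0$ and $H(W_k|W_\GG)=B$. Applying Lemma~\ref{lem1} to $V=W_\GG$ and averaging over $\GG$, we obtain
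\begin{align}\label{plus}
g_k^+\geq\rho(B+g_{k-1})-3\epsilon.
\end{align}
Lemma~\ref{lem2} now lets us interpolate between $v_k=0$ and $v_k=B$:
\begin{align}\label{rec}
g_k\geq\frac{e_k}{B}\,g_k^++\Big(1-\frac{e_k}B\Big)g_{k-1}
\stackrel{\eqref{plus}}{\geq}\rho e_k+\lambda_kg_{k-1}-3\epsilon.
\end{align}
We iterate \eqref{rec}, using $0\leq\lambda_k\leq1$. Together with \eqref{Dh}, this gives
\begin{align}
D\geq\frac{g_K}\rho\geq\sum_{k=1}^Ke_k\prod_{j>k}\lambda_j-\frac{3K\epsilon}\rho=LF(r)-\frac{3K\epsilon}\rho.
\end{align}
The error term does not depend on the alphabet. Hence $D^*_\cX\geq D^*\geq F(r)$, which is the lower bound in Theorem~\ref{thm1}.

\subsection{Noisy Side Information}

In the noisy model, $I(W;Q)\leq H(Q)=o(L)$. The side information $\mathbf Y$ need not be a view, because the queries may depend on it. We first show that a fresh copy serves equally well.

\begin{lemma}[Decoupling lemma]\label{lem3}
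Fix a state with demand $\theta$. Let $\tilde{\mathbf Y}$ be the view obtained by passing $W$ through the channels of this state with fresh noise. If $P_e\to0$, then $H(W_\theta|Q,A,\tilde{\mathbf Y})=o(L)$.
\end{lemma}

\begin{Proof}
Marton's inequality \cite{Marton} states that any distribution $\nu$ on $n$ coordinates can be coupled with any product distribution $\nu_0$ so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\nu\|\nu_0)/2}$, with the divergence in nats. For each value $(w,q)$ of $(W,Q)$, we apply it with $n=KL$, $\nu=P_{\mathbf Y|w,q}$ and $\nu_0=P_{\mathbf Y|w}$. This couples $\mathbf Y$ with $\tilde{\mathbf Y}$.

The average of these divergences is $I(\mathbf Y;Q|W)=o(L)$. By Jensen's inequality, $\mathbf Y$ and $\tilde{\mathbf Y}$ differ in $o(L)$ coordinates on average. Fano's inequality in each coordinate, with concavity of the binary entropy, gives $H(\mathbf Y|\tilde{\mathbf Y})=o(L)$. Finally,
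\begin{align}
H(W_\theta|Q,A,\tilde{\mathbf Y})\leq H(W_\theta|Q,A,\mathbf Y)+H(\mathbf Y|\tilde{\mathbf Y})=o(L),
\end{align}
where the first term is bounded by Fano's inequality.
\end{Proof}

Consider a channel with uniform input $X$ and output $Y$. We call $(C,\eta)$ a \emph{contraction pair} if $\eta\in[0,1]$, the variable $C$ is a function of $X$ and also almost surely a function of $Y$, and
\begin{align}\label{sdpi}
I(U;Y|C)\leq\eta\,I(U;X|C)\quad\text{for every Markov chain }U-X-Y.
\end{align}
The next lemma takes the place of Lemma~\ref{lem2}. It is a conditional form of the known tensorization of strong data processing inequalities \cite{AG,AGKN}.

\begin{lemma}[Contraction lemma]\label{lem4}
Let $(C,\eta)$ be a contraction pair, and let $(X_i,Y_i,C_i)$, $i\in[L]$, be independent copies of $(X,Y,C)$. For every Markov chain $U-X^L-Y^L$,
\begin{align}
I(U;X^L|Y^L)\geq(1-\eta)\,I(U;X^L|C^L).
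\end{align}
\end{lemma}

\begin{Proof}
Write $C_{\neq i}=(C_j)_{j\neq i}$. Then
\begin{align}
I(U;Y^L|C^L)&=\sum_iI(U,Y^{i-1},C_{\neq i};Y_i|C_i)\\
&\leq\eta\sum_iI(U,Y^{i-1},C_{\neq i};X_i|C_i)\label{l4a}\\
&\leq\eta\sum_iI(U,X^{i-1},C_{\neq i};X_i|C_i)=\eta\,I(U;X^L|C^L).\label{l4b}
\end{align}
The equalities use the chain rule and independence across $i$. Step \eqref{l4a} is \eqref{sdpi}, which applies because the channel is memoryless. Step \eqref{l4b} holds because $Y^{i-1}$ is produced from $X^{i-1}$ by noise independent of $(U,X^L)$. Since $C^L$ is a function of each of $X^L$ and $Y^L$, we have $I(U;X^L|Y^L)=I(U;X^L|C^L)-I(U;Y^L|C^L)$, and the lemma follows.
\end{Proof}

Choose a contraction pair for each channel $P_k$. Let $\eta_k$ be its constant and $\gamma_k$ the entropy of its common variable, and let $\mathbf C_k$ be the sequence of common variables computed from $W_k$. For $k>M$ we take a constant variable and $\eta_k=0$. Let $\tilde{\mathbf Y}_k$ be a fresh output of $P_k$ on input $W_k$. In this subsection we put
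\begin{align}
V_k'=(\tilde{\mathbf Y}_{1:k-1},W_{k+1:K}),\qquad g_k=h(V_k',\tilde{\mathbf Y}_k),\qquad g_k^+=h(V_k',\mathbf C_k).
\end{align}
With $g_0=0$, we have $h(V_k',W_k)=g_{k-1}$.

Consider the state with demand $k$ in which $W_j$ has channel $P_j$, except that the channels of $W_k$ and $W_K$ are exchanged. In this state $W_k$ is unobserved. A fresh copy of its side information can therefore be generated from $V_k'$ by independent noise, and Lemma~\ref{lem3} gives $H(W_k|Q,A,V_k')=o(L)$. Lemma~\ref{lem1}, applied to the view $(V_k',\mathbf C_k)$, yields
\begin{align}\label{nplus}
g_k^+\geq\rho\big(L(1-\gamma_k)+g_{k-1}\big)-o(L).
\end{align}
Next let $U_\cT=(Q_\cT,A_\cT,V_k')$, so that $U_\cT-W_k-\tilde{\mathbf Y}_k$ is a Markov chain. Then
\begin{align}
g_k-g_{k-1}&=\EE_\cT\,I(A_\cT;W_k|Q_\cT,V_k',\tilde{\mathbf Y}_k)\\
&\geq\EE_\cT\,I(U_\cT;W_k|\tilde{\mathbf Y}_k)-o(L)\label{n1}\\
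&\geq(1-\eta_k)\,\EE_\cT\,I(U_\cT;W_k|\mathbf C_k)-o(L)\label{n2}\\
&\geq(1-\eta_k)(g_k^+-g_{k-1})-o(L).\label{n3}
\end{align}
Step \eqref{n1} holds because $V_k'$ is independent of $(W_k,\tilde{\mathbf Y}_k)$ and $H(Q_\cT)=o(L)$. Step \eqref{n2} is Lemma~\ref{lem4}. Step \eqref{n3} follows from the chain rule, since $g_k^+-g_{k-1}=\EE_\cT\,I(A_\cT;W_k|Q_\cT,V_k',\mathbf C_k)$.

Put $\mu_k=\rho+(1-\rho)\eta_k$. Combining \eqref{nplus} and \eqref{n3} gives
\begin{align}
g_k\geq\mu_kg_{k-1}+\rho L(1-\eta_k)(1-\gamma_k)-o(L).
\end{align}
Iterating and using \eqref{Dh}, we obtain
\begin{align}\label{general}
D^*_{\rm noisy}\geq\sum_{k=1}^K(1-\eta_k)(1-\gamma_k)\prod_{j>k}\mu_j.
\end{align}

An erasure channel with erasure probability $1-r_k$ satisfies $I(U;Y)=r_kI(U;X)$. We may thus take $\gamma_k=0$ and $\eta_k=r_k$. Since $r_K=0$, we have $\mu_k=\lambda_k$, and \eqref{general} is the lower bound in Theorem~\ref{thm2}.

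For Theorem~\ref{thm3}, let $C$ be the G\'acs--K\"orner variable. We use the following result of Ahlswede and G\'acs \cite{AG}, in the mutual information form given by \cite[Theorem~4]{AGKN}. If a pair $(X,Y)$ on finite alphabets has a connected support graph, then there is an $\eta<1$ such that $I(U;Y)\leq\eta I(U;X)$ for every Markov chain $U-X-Y$. Applying this conditionally on each value of $C$, and taking the largest of the finitely many constants, gives a contraction pair $(C,\eta)$ with $\eta<1$. With $\mu=\rho+(1-\rho)\eta$, the right side of \eqref{general} is
\begin{align}
\Psi(d)+\rho^d(1-\eta)(1-\gamma)\frac{1-\mu^M}{1-\mu}.
\end{align}
Since $1-\mu=(1-\rho)(1-\eta)$, this is the lower bound in \eqref{GKbounds}.

\section{Achievability Proof}\label{sec:ach}

We build on the scheme of Sun and Jafar \cite{SJT}; see also the description in \cite[Section~4.1.3]{CWJ}. Over every sufficiently large field $\FF_q$, it retrieves one of $K$ vectors $Z_1,\dots,Z_K\in\FF_q^{N^K}$ and has the following properties.
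\begin{enumerate}
\item[(P1)] The queries depend only on $\theta$ and private randomness. The joint distribution of any $T$ of them does not depend on $\theta$.
\item[(P2)] For each nonempty $J\subseteq[K]$, each database returns $c_J=(N-T)^{|J|-1}T^{K-|J|}$ linear forms in $(Z_k)_{k\in J}$. We call them forms of type $J$, and list the types in a fixed order.
\item[(P3)] Given the queries, $Z_\theta$ is a linear function of the answers.
\end{enumerate}
For $T=1$, the version in \cite{SJ} uses only addition and subtraction, and so works over any finite abelian group. In that version, a form of type $J$ is a sum of one symbol from each $Z_k$ with $k\in J$, and no symbol occurs twice at the same database. By the binomial expansion, for any numbers $x_1,\dots,x_K$,
\begin{align}\label{binom}
\sum_{J\neq\emptyset}c_J\Big(1-\prod_{k\in J}x_k\Big)=\frac{N^K}{N-T}\Big(1-\prod_{k=1}^K\big(\rho+(1-\rho)x_k\big)\Big).
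\end{align}

As in \cite{CWJ}, each database will shorten its answer with a fixed code, relying on what the user already knows. As in \cite{ZC}, the messages will first be compressed. The additional step is to compress different messages along different tensor factors. Kronecker structure of this kind is familiar from subspace interference alignment \cite{SuhTse}.

\subsection{Motivating Examples}

\subsubsection{$N=2$, $T=1$, $K=3$ and $r=(\frac12,\frac12,0)$}

For every $8$ desired symbols, each database forms seven sums, of the shapes
\begin{align}\label{seven}
a,\quad b,\quad c,\quad a+b,\quad a+c,\quad b+c,\quad a+b+c.
\end{align}
Here $a$, $b$ and $c$ stand for symbols of the three messages. Suppose that the first two messages are half cached, and that the symbols of each message are shuffled independently. The user then knows about half of the sums of shape $a$, half of shape $b$, and a quarter of shape $a+b$. After these are removed by coding, the cost is $\frac28(7-\frac54)=\frac{23}{16}$. With aligned prefixes, half of the sums of shape $a+b$ would be known, and the cost would be $\frac{22}{16}$.

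\subsubsection{$N=2$, $T=1$, $K=3$, $L=3$ and $r=(\frac23,\frac23,\frac13)$}

At most two symbols of any message are missing, so each message can be replaced by two MDS parity symbols. The user's uncertainty about each of the first two compressed messages is then a line in a plane. These lines differ when the missing positions differ, and in that case a sum of shape $a+b$ is entirely unknown. This approach gives the cost $2(1+1+5\cdot2)/(8\cdot3)=1$.

To make the uncertainties overlap, let each symbol consist of eight $2\times2$ arrays, so that a message has $96$ field elements. Stack the two parities of the $k$th message along axis $k$, obtaining eight $2\times2\times2$ arrays. The uncertainties about $a$ and $b$ are now the $4$-dimensional spaces $E_1\otimes\FF_q^2\otimes\FF_q^2$ and $\FF_q^2\otimes E_2\otimes\FF_q^2$, for two lines $E_1,E_2$. They intersect in dimension $2$, whichever positions are missing. The uncertainty about \eqref{seven} has dimension $4+4+6+4\cdot8=46$, and the cost is $\frac{2\cdot46}{96}=\frac{23}{24}=F(r)$.

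\subsection{General Achievable Scheme}\label{sec:general}

Let $B=L(1-r_K)$, and let $q$ be a sufficiently large prime power. Fix vectors $\alpha_1,\dots,\alpha_L\in\FF_q^B$ of which any $B$ are linearly independent, for instance Vandermonde vectors. Let $\cV=(\FF_q^B)^{\otimes K}$. Each symbol $W_{k,\ell}$ consists of $N^K$ tensors
\begin{align}
W_{k,\ell,i}\in(\FF_q^B)^{\otimes(K-1)},\qquad i\in[N^K],
\end{align}
so a message has $LN^KB^{K-1}$ field elements. We write $\alpha\otimes_kw\in\cV$ for the tensor obtained by inserting $\alpha$ into $w$ as the $k$th factor. The databases compute
\begin{align}\label{Z}
Z_{k,i}=\sum_{\ell=1}^L\alpha_\ell\otimes_kW_{k,\ell,i}\in\cV,\qquad k\in[K],\ i\in[N^K].
\end{align}
The user sends the queries of the Sun--Jafar scheme for $\theta$. Database $n$ evaluates its linear forms on the tensors $Z_{k,i}$, using the same coefficients in all coordinates of $\cV$. The result is a vector $R_n\in\bigoplus_{J\neq\emptyset}\cV^{c_J}$. The database returns $A_n=\Phi R_n$, where $\Phi$ is a fixed matrix that we now choose.

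Fix an admissible pattern $\HH$, and put $v_k=L-|\HH_k|\leq B$. The space $E_k=\mathrm{span}\{\alpha_\ell:\ell\notin\HH_k\}$ has dimension $v_k$. Let $\cU_k\subseteq\cV$ be the tensor product with $E_k$ as its $k$th factor and $\FF_q^B$ as every other factor. By \eqref{Z}, the cache determines each $Z_{k,i}$ modulo $\cU_k$. It therefore determines each form of type $J$ modulo $\cU_J=\sum_{k\in J}\cU_k$, and determines $R_n$ modulo
\begin{align}
\cU(\HH)=\bigoplus_{J\neq\emptyset}\cU_J^{\,c_J}.
\end{align}
This space does not depend on the queries.

To find its dimension, choose for each $k$ a basis of $\FF_q^B$ whose first $v_k$ vectors span $E_k$. In the product basis of $\cV$, the space $\cU_J$ is spanned by the elements indexed by those $(j_1,\dots,j_K)$ with $j_k\leq v_k$ for some $k\in J$. Hence
\begin{align}
\dim\cU_J=B^K\Big(1-\prod_{k\in J}\big(1-\tfrac{v_k}B\big)\Big).
\end{align}
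The numbers $\rho+(1-\rho)(1-v_k/B)$ are a permutation of $\lambda_1,\dots,\lambda_K$. Thus \eqref{binom} gives
\begin{align}
\dim\cU(\HH)=m:=\frac{N^KB^K}{N-T}\Big(1-\prod_{k=1}^K\lambda_k\Big)
\end{align}
for every admissible $\HH$.

We choose $\Phi$ with $m$ rows so that it is injective on every $\cU(\HH)$. For each $\HH$, the determinant of the restriction of $\Phi$ to $\cU(\HH)$ is a nonzero polynomial of degree $m$ in the entries of $\Phi$. The product of these polynomials is nonzero and has degree at most $m2^{KL}$. A suitable $\Phi$ therefore exists when $q>m2^{KL}$.

The user knows $R_n$ modulo $\cU(\HH)$ and receives $\Phi R_n$, so it recovers $R_n$. By (P3) it then recovers every $Z_{\theta,i}$. Subtracting the cached terms from \eqref{Z} leaves $\sum_{\ell\notin\HH_\theta}\alpha_\ell\otimes_\theta W_{\theta,\ell,i}$. The vectors $\alpha_\ell$ in this sum are linearly independent, so all the missing symbols are recovered without error.

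Neither the queries nor $\Phi$ depend on the user's pattern, so (P1) implies \eqref{privacy}. The normalized cost is
\begin{align}
\frac{Nm}{LN^KB^{K-1}}=\frac BL\cdot\frac{1-\prod_k\lambda_k}{1-\rho}=F(r).
\end{align}
This proves that $D^*=F(r)$.

\subsection{Fixed Alphabets}

Let $T=1$ and $r_K=0$. We prove the upper bounds in \eqref{T1} and Theorem~\ref{thm2} together. Identify $\cX$ with a cyclic group, and let $N^K$ divide $L$.

In the model with private positions, the user first draws $K$ independent uniform permutations of $[L]$ and sends them to all the databases, which reorder the $K$ messages accordingly. In the erasure model this step is omitted. In either model, the user then draws one set of queries of the scheme in \cite{SJ}, and the databases apply it to each of the $L/N^K$ blocks of $N^K$ symbols. Privacy follows from (P1), because the permutations are independent of the state and of these queries. In the erasure model, the query size does not grow with $L$.

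In both models, the sets of known positions are now independent across messages and independent of the Sun--Jafar queries. For a permutation $\sigma$ determined by the state, each position of $W_k$ is known with probability $r_{\sigma(k)}$, and two distinct positions are both known with probability at most $r_{\sigma(k)}^2$.

Call a sum \emph{known} if all its terms are known. Two sums at one database share no symbol, so the events that they are known have nonpositive covariance. The number of sums at a database that are not known thus has variance $O(L)$. By \eqref{binom}, its mean is
\begin{align}
\frac L{N^K}\sum_{J\neq\emptyset}c_J\Big(1-\prod_{k\in J}r_{\sigma(k)}\Big)=\frac{LF(r)}N.
\end{align}
Fix $\delta>0$. By Chebyshev's inequality, this number exceeds $L(F(r)/N+\delta)$ with probability $O(1/L)$.

Each database now applies random binning \cite{SW}: it maps its list of sums to $\lceil L(F(r)/N+2\delta)\rceil$ symbols by a uniformly random function. The user looks for the unique list that has this image and agrees with the known sums. By the union bound, it fails with probability at most $O(1/L)+|\cX|^{-\delta L}$.

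For fixed binning functions, the failure probability depends on the state only through $(\theta,\sigma)$, which takes at most $K\cdot K!$ values. Hence some fixed choice of these functions has vanishing failure probability in all states. Having recovered all the lists, the user decodes $W_\theta$. The normalized cost tends to $F(r)+2N\delta$, and $\delta$ is arbitrary.

\subsection{Using the Common Part}

It remains to prove the upper bound in \eqref{GKbounds}. Let $\mathbf C_k$ be the sequence of G\'acs--K\"orner variables of $W_k$, and fix $\delta>0$. With probability tending to one, the realization of every $\mathbf C_k$ has probability between $|\cX|^{-L(\gamma+\delta)}$ and $|\cX|^{-L(\gamma-\delta)}$. There are at most $|\cX|^{L(\gamma+\delta)}$ such sequences. Since $W_k$ is uniform, each of them arises from at most $|\cX|^{L(1-\gamma+\delta)}$ values of $W_k$.

We describe $W_k$ by two indices: the index of $\mathbf C_k$ among these sequences, and the index of $W_k$ among the values that produce $\mathbf C_k$. Both are set to zero if $\mathbf C_k$ is atypical. The user can compute the first index of each of the $M$ observed messages from its side information.

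The user retrieves the first index of $W_\theta$ with the scheme of Section~\ref{sec:general} for one-symbol messages and the profile with $M$ ones and $d$ zeros. This is the setting of \cite{CWJ}, and the cost is $\Psi(d)$ per symbol. The queries are sent even if the user already knows this index. It retrieves the second index with an independent instance of \cite{SJT}, at cost $\Psi(K)$ per symbol. In each case the index is split into blocks of constant size, and one set of queries is used for all blocks. The queries thus have constant size and satisfy \eqref{privacy}. An error can occur only if $\mathbf C_\theta$ is atypical. Letting $L\to\infty$ and then $\delta\to0$ gives
\begin{align}
D^*_{\rm noisy}\leq\gamma\Psi(d)+(1-\gamma)\Psi(K)=\Psi(d)+(1-\gamma)\rho^d\,\frac{1-\rho^M}{1-\rho},
\end{align}
which completes the proof of Theorem~\ref{thm3}.

\section{Conclusion}

We determined the optimal download cost of PIR with a partial cache whose identities and positions are both private. The result covers every caching profile and every $T<N$ over large alphabets, and every fixed alphabet when $T=1$ and some message is uncached. The cost exceeds the prefix expression of \cite{WU} exactly when at least two caching ratios lie strictly between the smallest ratio and one. For noisy side information with an unobserved message, the same method disproves the formula of \cite{ZC}, gives the exact cost for erasure channels without collusion, and shows that only G\'acs--K\"orner common information remains useful when many messages are observed through one channel.

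Two questions remain open. We do not know whether $F(r)$ is always attainable over a fixed alphabet when $T\geq2$ or $M=K$. For a general channel and a finite number of messages, we have only bounds.

\end{document}
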